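# Global Convergence of Particle Descent on the Maximum Mean Discrepancy with Narrow Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the maximum mean discrepancy (MMD) moves particles toward a target distribution. It also describes the training of two-layer networks with fixed output weights. For smooth kernels, existing convergence guarantees assume a property of the trajectory, start close to the target, or modify the dynamics. In this paper, we prove global convergence of the unmodified method on the torus in any dimension. For every smooth positive target and every twice differentiable Matérn kernel narrower than a threshold, the expected squared MMD of $N$ particles after $k$ steps is $O(1/k+1/N)$. The threshold does not depend on the initialization, on $N$, or on the desired accuracy. The proof combines the entropy of the particle law with an inequality that bounds the loss of an arbitrary measure by its gradient and its negative curvature. We also show that the Gaussian kernel behaves in the opposite way. In dimension at least seven, at every bandwidth, the method can be trapped for an open and dense set of smooth positive targets, however many particles are used.

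## 1 Introduction

The aim of distribution matching is to place particles so that their empirical measure is close to a target $\nu$. A simple method is gradient descent on the squared MMD. Its limit for many particles and small steps is the MMD gradient flow [2]. The same dynamics trains an equally weighted two-layer network under the squared loss [12, 15].

The loss is convex in the measure but not in the positions of the particles, and it has many non-optimal stationary points. Whether the method reaches the target is a basic open question. The rate in [2] assumes that a negative Sobolev norm stays bounded along the trajectory. The recent analysis of Sobolev kernels in [6] is global only for the Coulomb kernel, and its authors note that it is unclear whether global convergence should be expected in general.

In this paper, we answer the question for narrow Matérn kernels and positive targets on the torus. The method converges from every initial density of finite entropy, without noise, reweighting, or annealing of the kernel. The guarantee holds for the last iterate, with a constant step size and finitely many particles. To our knowledge, it is the first unconditional result for a twice differentiable characteristic kernel and a general class of multimodal targets.

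The proof has two parts. First, we show that a stationary measure can be non-optimal only by oscillating at small scales, and that such oscillation produces negative curvature. Second, each step is a diffeomorphism, which expands volume where the curvature is negative. The total expansion is bounded by the initial relative entropy. Since the first part applies to empirical measures, we never compare the particles with their mean-field limit.

Finally, we show that the choice of kernel is essential. For the Gaussian kernel in dimension $d\ge7$, a generic target admits traps of arbitrarily small positive loss, and narrowing the kernel does not remove them.

### Contributions

- We prove an optimality inequality that holds for all probability measures once the kernel is narrow (Theorem 1).
- We derive a global $O(1/k+1/N)$ bound (Theorem 2) and a guarantee for almost every initial configuration (Theorem 3). At an arbitrary bandwidth, a small initial loss suffices (Theorem 4). The analysis extends to stochastic gradient descent for radial basis function networks (Theorem 5).
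- We prove that global convergence fails for the Gaussian kernel and generic targets when $d\ge7$ (Theorem 6).

### Related Work

Global convergence is known for the Coulomb kernel [4, 6], and the nonsmooth energy kernels are studied in [17]. For Sobolev kernels of higher order, Chizat, Colombo, Colombo and Fernández-Real [6] prove local convergence at polynomial rates. Their rates are faster than ours, but the required initial accuracy depends on a Sobolev norm and a lower bound of the initial density. For the uniform target, the flow coincides with the Stein variational gradient flow and therefore converges weakly [7]. This coincidence fails for other targets.

Other analyses change the dynamics by adding noise [2, 15], jumps [10], or regularization [19]. The theorem of Chizat and Bach [5] relies on homogeneity, which lets the weights change, and it assumes that the flow converges. The uniform-in-time particle bounds of [11] assume fast decay of the mean-field loss. Spurious minima of networks of fixed finite width are exhibited in [18].

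Narrow kernels are studied by Javanmard, Mondelli and Montanari [12] and by Craig, Elamvazhuthi, Haberland and Turanova [9]. These works assume a concave or log-concave target and reach the optimum as the bandwidth tends to zero. We keep the bandwidth fixed and assume no concavity.

Our proofs use several known ideas. Nitanda and Suzuki [16] treat small particle steps as diffeomorphisms. By testing the gradient against a vector field, they also show that a stationary measure with a regular density is optimal within its support. Theorem 1 and Proposition 1 are quantitative statements of this type that require no density. The use of entropy to control the gradient of a mollified measure is standard for blob methods [9, 13]. The log-determinant descent estimate appears in [14]. Banerjee, Balasubramanian and Ghosal [3] use the entropy of the joint particle law to obtain finite-particle bounds for Stein variational gradient descent.

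## 2 Kernels and Targets

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. We write $\|\cdot\|$ for the $L^2$ norm, and $c,C$ for positive absolute constants unless stated otherwise. For a finite measure $\tau$, possibly complex or vector-valued, let $\hat\tau(n)=\int e^{-in\cdot x}d\tau(x)$. Throughout, the kernel has the form

$$K(x)=\sum_{n\in\mathbb Z^d}\kappa_ne^{in\cdot x},\qquad 0<\kappa_n=\kappa_{-n}\le\kappa_0=1,\qquad S:=\sum_n|n|^2\kappa_n<\infty .$$

Thus $K\in C^2$ and $S=-\Delta K(0)$. We set $\|\tau\|_K^2=\sum_n\kappa_n|\hat\tau(n)|^2$. The MMD between $\mu$ and $\nu$ is $\|\mu-\nu\|_K$.

**Assumption 1 (Slowly varying spectrum).** There is $h>0$ such that $|\log\kappa_n-\log\kappa_{n'}|\le h|n-n'|$ for all $n,n'\in\mathbb Z^d$.

The number $h$ plays the role of a bandwidth. We also define

$$\omega_n=\sup_{n'}\sqrt{\kappa_{n'+n}/\kappa_{n'}}\in[1,e^{h|n|/2}].$$

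**Example 1 (Matérn kernel).** The periodized Matérn kernel of length scale $\ell$ has $\kappa_n=(1+\ell^2|n|^2)^{-s}$, where $s>d/2+1$. It satisfies Assumption 1 with $h=s\ell$, and $\omega_n\le(1+\ell|n|)^s$.

**Example 2 (Cauchy kernel).** The periodization of $(\ell^2+|x|^2)^{-(d+1)/2}$ has $\kappa_n=e^{-\ell|n|}$ after normalization. It is real analytic and satisfies Assumption 1 with $h=\ell$.

The Sobolev kernels $\kappa_n=\max(1,|n|)^{-2s}$ of [6], with $s>d/2+1$, satisfy the assumption with $h=2s$. The Gaussian kernel does not satisfy it for any $h$.

**Assumption 2 (Regular positive target).** The target is a probability density $\nu=e^{-V}$, and for some $B\ge1$,

$$B^{-1}\le\nu\le B,\qquad \sum_n|n|^2\,\omega_n\,|\hat V(n)|\le B .$$

In particular, $|\nabla V|\le B$, $\|\nabla^2V\|_{\rm op}\le B$ and $|\nabla\nu|\le B^2$. In Example 1, every smooth positive density satisfies this assumption with one $B$ for all $\ell\le1$. In Example 2, the same is true for every analytic positive density and all small $\ell$.

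## 3 Optimization Problem

In this section, we describe the landscape of the problem

$$\min_\mu\ \mathcal L(\mu):=\tfrac12\|\mu-\nu\|_K^2$$

over probability measures on $\mathbb T^d$. All proofs are in the Appendix.

### 3.1 Gradient and Curvature

The first variation of $\mathcal L$ is $u_\mu=K*(\mu-\nu)$. We use two quantities:

$$I(\mu)=\int|\nabla u_\mu|^2d\mu,\qquad D(\mu)=\sum_n|n|^2\kappa_n|\hat\mu(n)-\hat\nu(n)|^2 .$$

The first is the squared norm of the gradient, and $\mu$ is *stationary* if $I(\mu)=0$. The second is a version of the loss that emphasizes high frequencies. It satisfies $D\ge2\mathcal L$, and it controls the curvature as follows.

**Lemma 1 (Curvature).** Under Assumptions 1 and 2, every probability measure $\mu$ satisfies

$$\int(\Delta u_\mu-\nabla V\cdot\nabla u_\mu)\,d\mu\le-\tfrac12D(\mu)+B^2\mathcal L(\mu).$$

At a stationary measure, the left side equals $\int\Delta u_\mu\,d\mu$. Up to a positive factor, this is the second-order change of the loss when every particle is split isotropically. To show that it is negative, we must show that $\mathcal L$ is much smaller than $D$.

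### 3.2 Optimality Inequalities

**Theorem 1 (Optimality inequality for narrow kernels).** There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and

$$h\le c\,d^{-3/2}B^{-24}.\tag{1}$$

Then, with $\alpha=CB^9$, every probability measure $\mu$ satisfies

$$\mathcal L(\mu)\le\alpha I(\mu)+\frac{D(\mu)}{8B^2}.\tag{2}$$

The last term cannot be dropped, because a Dirac mass at a critical point of $K*\nu$ is stationary. Together with Lemma 1, the theorem gives $\int\Delta u_\mu\,d\mu\le-\frac34\mathcal L(\mu)$ at every stationary measure.

Without condition (1), we still have an inequality that is useful when the loss is small. For $R\ge1$, let

$$Q(R)=\sum_{0<|n|\le R}\frac{\omega_n^2}{\kappa_n|n|^2}.$$

**Proposition 1 (Optimality inequality at any bandwidth).** Under Assumptions 1 and 2, for every $R\ge1$ and every probability measure $\mu$,

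$$\mathcal L(\mu)\le B^2Q(R)\,I(\mu)+\Big(2B^2e^{2B}Q(R)\,\mathcal L(\mu)+\frac1{2R^2}\Big)D(\mu).\tag{3}$$

## 4 Particle Descent

In this section, we turn these inequalities into convergence guarantees for the following method.

> **Algorithm 1 (MMD particle descent)**
>
> **Input:** an initial measure $\mu_0$ and a step size $\eta>0$.
>
> **For** $k=0,1,\dots$, set $\mu_{k+1}=(\mathrm{id}-\eta\nabla u_{\mu_k})_\sharp\,\mu_k$.

We consider two cases.

- **Finitely many particles.** Here $\mu_k$ is the empirical measure of $X_k\in(\mathbb T^d)^N$, and Algorithm 1 is ordinary gradient descent on $N\mathcal L$. Only $X_0$ is random. We let $P_k$ be the law of $X_k$ and set $\mathcal H_k=N^{-1}\mathrm{KL}(P_k\,|\,\nu^{\otimes N})$. For independent initial particles with density $\rho$, this gives $\mathcal H_0=\mathrm{KL}(\rho\,|\,\nu)$.
- **The population case $N=\infty$.** Here $\mu_0$ is a deterministic density, $\mathcal H_k=\mathrm{KL}(\mu_k\,|\,\nu)$, and $1/N=0$.

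**Lemma 2 (Descent of loss and entropy).** Suppose that Assumptions 1 and 2 hold, $\mathcal H_0<\infty$, and $\eta\le\min\{1,1/(16S)\}$. Then

$$\mathcal L(\mu_{k+1})\le\mathcal L(\mu_k)-\tfrac\eta2I(\mu_k),\tag{4}$$

$$\mathcal H_{k+1}\le\mathcal H_k+\eta\,\mathbb E\Big[-\tfrac38D(\mu_k)+B^2\mathcal L(\mu_k)+\tfrac B2I(\mu_k)\Big]+\frac{9\eta S}{8N}.\tag{5}$$

Inequality (4) requires only $\eta\le1/(16S)$.

The entropy need not decrease. By (2), however, its possible increase is paid for by the decrease of the loss, up to the term in $1/N$. This gives our main result.

**Theorem 2 (Global convergence).** Suppose that the hypotheses of Lemma 2 and condition (1) hold. Then, for all $N\in\mathbb N\cup\{\infty\}$ and $k\ge1$,

$$\mathbb E\,\mathcal L(\mu_k)\le\frac{2\mathcal H_0+(4\alpha B^2+2B)\,\mathbb E\,\mathcal L(\mu_0)}{\eta k}+\frac{9S}{4N}.\tag{6}$$

In particular, for $N\ge S$ independent uniform initial particles,

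$$\mathbb E\,\mathcal L(\mu_k)\le\frac{CB^{12}}{\eta k}+\frac{9S}{4N}.$$

For $N=\infty$, every Fourier coefficient of $\mu_k-\nu$ tends to zero, so $\mu_k\to\nu$ weakly. Since $\nabla K$ is Lipschitz, Algorithm 1 is a convergent Euler scheme for the MMD gradient flow. Letting $\eta\to0$ shows that (6) also holds for the flow, with time in place of $\eta k$.

An independent sample from $\nu$ has expected loss of exact order $1/N$. The limit of particle descent is asymptotically better.

**Theorem 3 (Almost every initialization).** Suppose that Assumptions 1 and 2 and condition (1) hold, $\eta\le\min\{1,1/(16S)\}$, and $N<\infty$. For Lebesgue-almost every $X_0$, the limit $\mathcal L_\infty=\lim_k\mathcal L(\mu_k)$ is at most $9S/(4N)$. Moreover,

$$\mathcal L_\infty\le\frac{9S}{2NR^2}\qquad\text{whenever } R\ge1 \text{ and } N\ge18SB^2e^{2B}Q(R).$$

Hence $\mathcal L_\infty=o(1/N)$ as $N\to\infty$.

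For wide kernels, we obtain a basin of attraction that is described by the loss alone. The initial density need not be smooth, bounded, or positive.

**Theorem 4 (Convergence from a small loss).** Suppose that the hypotheses of Lemma 2 hold, with $h$ arbitrary. If almost surely

$$\mathcal L(\mu_0)\le\big(32B^4e^{2B}Q(3B)\big)^{-1},$$

then (6) holds with $\alpha=B^2Q(3B)$.

### 4.1 Extension to Stochastic Gradient Descent

Let $G(x)=\sum_n\sqrt{\kappa_n}\,e^{in\cdot x}$ and assume $G\in C^2$. Consider the network

$$z\mapsto\frac1N\sum_{i=1}^NG(x_i-z)$$

with trainable centers $x_i$. The data $(z,y)$ have $z$ uniform, $\mathbb E[y\,|\,z]=(G*\nu)(z)$ and $\mathrm{Var}(y\,|\,z)\le\sigma^2$. The excess risk for half the squared error is then exactly $\mathcal L$. At each step, stochastic gradient descent draws a fresh example and updates all centers by

$$x_i\leftarrow x_i-\eta\,\big((G*\mu_k)(z)-y\big)\nabla G(x_i-z).\tag{7}$$

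**Theorem 5 (Convergence of stochastic gradient descent).** Suppose that Assumptions 1 and 2 and condition (1) hold, and that $\mathcal H_0<\infty$. Let $A$ bound $|y|$, $|G|$, $|\nabla G|$ and the Frobenius norm $\|\nabla^2G\|_F$. If $\eta\le c/(A^4B^{11})$, then the iterates of (7) satisfy

$$\frac1k\sum_{j<k}\mathbb E\,\mathcal L(\mu_j)\le C\Big(\frac{\mathcal H_0+B^{11}\,\mathbb E\,\mathcal L(\mu_0)}{\eta k}+\frac{A^2}N+\eta A^4B^{11}\sigma^2\Big).$$

This covers every smooth positive regression function $f_*$ of integral one. Indeed, take Example 1 with $s>d+2$. Then $\nu=(1-\ell^2\Delta)^{s/2}f_*$ tends to $f_*$ in $C^\infty$ as $\ell\to0$. Thus $B$ stays bounded, and (1) holds for every sufficiently small fixed $\ell$.

## 5 Failure for the Gaussian Kernel

We now show that Assumption 1 cannot be replaced by the requirement that the length scale be small. Let $\mathcal D$ be the set of smooth positive probability densities, with the $C^\infty$ topology.

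**Theorem 6 (Generic traps).** Let $d\ge7$, $\ell>0$, $\kappa_n=e^{-\ell^2|n|^2/2}$ and $r_0>0$. There is an open dense subset of $\mathcal D$ such that, for each target in it, there exist $\rho\in\mathcal D$ with $\mathcal L(\rho)<r_0$ and a constant $c_0>0$ with the following properties for all $\eta\le1/(16S)$.

1. If $\mu_0=\rho$, then $\mathcal L(\mu_k)\ge c_0$ for all $k$.
2. If $\mu_0$ consists of $N$ independent samples from $\rho$, the same bound holds with probability tending to one as $N\to\infty$.

By Baire's theorem, a generic target has such traps at every rational $\ell$ and below every loss level. Hence neither Theorem 2 nor Theorem 4 has an analogue for the Gaussian kernel in these dimensions.

The mechanism is the fast decay of the spectrum. A tiny change of the target at one frequency can outweigh the repulsion between particles at a slightly higher frequency. A dense lattice packing leaves enough lower frequencies to place a potential well under every cluster of particles.

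## 6 Conclusion

We proved that unmodified MMD particle descent converges globally for narrow kernels with a slowly varying spectrum, and that it can fail for the Gaussian kernel at every bandwidth.

The results have limits. They concern the torus and targets bounded away from zero, and the exponents in (1) are not optimized. For Matérn kernels, $S$ is of order $\ell^{-d-2}$, so the required numbers of particles and steps are exponential in the dimension. We do not settle the Gaussian case for $d\le6$.

# Appendix

## A Optimality Inequalities

In this section, we fix $\mu$, write $g=\mu-\nu$ and $u=K*g$, and omit the argument $\mu$. By the Cauchy–Schwarz inequality in Fourier space, every vector measure $\tau$ satisfies

$$\Big|\int\nabla u\cdot d\tau\Big|\le\sqrt D\,\|\tau\|_K.\tag{8}$$

We need two bounds on multiplication operators. Let $\|\varphi\|_\omega=\sum_n\omega_n|\hat\varphi(n)|$.

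**Lemma A.** Suppose that Assumption 1 holds, and let $\tau$ be a finite scalar measure.

(i) For every function or vector field $\varphi$ with $\|\varphi\|_\omega<\infty$, we have $\|\varphi\tau\|_K\le\|\varphi\|_\omega\|\tau\|_K$.

(ii) If a vector field $\beta$ has $|\beta|\le1$ and spectrum in $\{|n|\le R\}$, and $hR\le1$, then $\|\beta\tau\|_K\le5\|\tau\|_K$.

*Proof.* By the definition of $\omega_n$, we have $\|e^{in\cdot x}\tau\|_K\le\omega_n\|\tau\|_K$. The triangle inequality gives (i).

For (ii), let $\Pi_j$ be the Fourier projection onto the finite set $\{n:j\le-\log\kappa_n<j+1\}$. Multiplication by $\beta$ shifts frequencies by at most $R$, and hence changes $\log\kappa_n$ by at most one. Therefore

$$\Pi_j(\beta\tau)=\Pi_j\big(\beta\,(\Pi_{j-1}+\Pi_j+\Pi_{j+1})\tau\big).$$

Using $|\beta|\le1$, we obtain

$$\|\beta\tau\|_K^2\le\sum_je^{-j}\sum_{|i-j|\le1}\|\Pi_i\tau\|^2\le3e\sum_ie^{-i}\|\Pi_i\tau\|^2\le3e^2\|\tau\|_K^2.\qquad\square$$

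*Proof of Lemma 1.* Since $\nu(\Delta u-\nabla V\cdot\nabla u)=\mathrm{div}(\nu\nabla u)$ has integral zero, we may integrate against $g$ in place of $\mu$. We have $\int\Delta u\,dg=-D$. By (8) and Lemma A(i),

$$\Big|\int\nabla V\cdot\nabla u\,dg\Big|\le B\sqrt{2\mathcal LD}\le\tfrac12D+B^2\mathcal L.\qquad\square$$

The next lemma constructs the vector field against which we test the gradient. The density $w$ in it is allowed to vanish.

**Lemma B.** Let $\bar\nu$ and $q$ be smooth functions with $B^{-1}\le\bar\nu\le B$, $\int q=0$ and $w:=\bar\nu+q\ge0$. There is a measurable vector field $b$ such that

$$|b|\le1,\qquad\|b\|\le2B\|q\|,\qquad\int w|b|^2\le2B\|q\|^2,\qquad\int w\,b\cdot\nabla q\ge\frac{\|q\|^2}{16B^4}.$$

*Proof.* Define

$$b=\frac{|q|}{w}\,\frac{\nabla q}{|\nabla q|}\quad\text{on }\{q>-1/(2B),\ \nabla q\ne0\},$$

and $b=0$ elsewhere. On this set, $w\ge B^{-1}+q\ge\max\{|q|,1/(2B)\}$. This gives the first three bounds.

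Let $\tilde q=\max\{q,-1/(2B)\}$ and $\varphi=\tilde q|\tilde q|$. Then $\int w\,b\cdot\nabla q=\frac12\int|\nabla\varphi|$. The mean $\theta$ of $\tilde q$ is nonnegative, and $q\ge-B$. Hence $|\tilde q-\theta|\ge|q-\theta|/(2B^2)$ everywhere. Since $q$ has mean zero,

$$\|\tilde q-\theta\|^2\ge\frac{\|q\|^2}{4B^4}.$$

For real numbers $a,a'$, we have $(a-a')^2\le2\big|a|a|-a'|a'|\big|$. Let $z$ be uniform on $[-\pi,\pi]^d$. Then

$$\begin{aligned}\|\tilde q-\theta\|^2&=\tfrac12\,\mathbb E_z\int(\tilde q(x+z)-\tilde q(x))^2dx\le\mathbb E_z\int|\varphi(x+z)-\varphi(x)|\,dx\\&\le\int\mathbb E_z|z\cdot\nabla\varphi(x)|\,dx\le\frac\pi{\sqrt3}\int|\nabla\varphi|\le4\int w\,b\cdot\nabla q .\end{aligned}$$

The last two displays give the fourth bound. $\square$

*Proof of Theorem 1.*

**Step 1: Smoothing.** Let $m\ge1$ be an integer, to be chosen at the end, and put

$$R=m\sqrt d,\qquad\delta=\sqrt{d/m}+hR .$$

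Our choice will ensure $\delta\le1$. Let $\chi$ be the product Fejér kernel, defined by $\hat\chi(n)=\prod_i(1-|n_i|/m)_+$. It is an even probability density with spectrum in $\{|n|\le R\}$, and

$$0\le1-\hat\chi(n)^2\le\frac{2|n|^2}m,\qquad\int|x|^2\chi(x)\,dx\le\frac{5d}m.\tag{9}$$

The first bound uses $\sum_i|n_i|\le|n|^2$. The second uses $x_i^2\le\frac{\pi^2}2(1-\cos x_i)$ on $[-\pi,\pi]$.

Apply Lemma B to $\bar\nu=\chi*\nu$ and $q=\chi*g$, so that $w=\chi*\mu\ge0$. Set $\beta=\chi*b$. Then $|\beta|\le1$, and Jensen's inequality gives $\int|\beta|^2d\mu\le\int w|b|^2$. Hence

$$\int\beta\cdot\nabla u\,d\mu\le\sqrt{2BI}\,\|q\|.\tag{10}$$

We will compare the left side with $\int w\,b\cdot\nabla q$, using the decompositions $\mu=\nu+g$ and $w=\bar\nu+q$.

Let $f_1$ and $f$ be the Fourier truncations of $g$ to $|n|\le R$ and $|n|\le2R$, respectively. For $|n|\le2R$, Assumption 1 gives $\kappa_n\ge e^{-2}$ and $1-\kappa_n\le2hR$. Consequently,

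$$\|f_1\|\le\|\nabla f\|\le e\sqrt D,\qquad\|f-f_1\|\le\frac{e\sqrt D}R,\qquad\|\nabla(K*f-f)\|\le2ehR\sqrt D.\tag{11}$$

For a function $\varphi$ and a vector field $\psi$, write

$$\mathrm{Cov}(\varphi,\psi)=\chi*(\varphi\psi)-(\chi*\varphi)(\chi*\psi),\qquad\mathrm{Var}\,\psi=\chi*|\psi|^2-|\chi*\psi|^2 ,$$

and define $\mathrm{Var}\,\varphi$ in the same way. Pointwise, $|\mathrm{Cov}(\varphi,\psi)|^2\le\mathrm{Var}\,\varphi\cdot\mathrm{Var}\,\psi$.

**Step 2: The contribution of $\nu$.** We have

$$\int\beta\cdot\nabla u\,d\nu=\int\bar\nu\,b\cdot\nabla(\chi*u)+\int b\cdot\mathrm{Cov}(\nu,\nabla u).$$

By (9) and $|\nabla\nu|\le B^2$, we have $\mathrm{Var}\,\nu\le5B^4d/m$ pointwise. Also $\int\mathrm{Var}\,\nabla u\le\|\nabla u\|^2\le D$, because $\kappa_n\le1$. Finally, $\chi*u-q=\chi*(K*f-f)$. Using (11) and $\|b\|\le2B\|q\|$, we get

$$\Big|\int\beta\cdot\nabla u\,d\nu-\int\bar\nu\,b\cdot\nabla q\Big|\le CB^3\delta\,\|q\|\sqrt D.\tag{12}$$

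**Step 3: The contribution of $g$.** By (8) and Lemma A(ii),

$$\Big|\int\beta\cdot\nabla u\,d(g-f_1)\Big|\le5\sqrt D\,\|g-f_1\|_K\le\frac{5D}R.$$

The spectrum of $f_1\beta$ lies in $\{|n|\le2R\}$, so $\int f_1\beta\cdot\nabla u=\int f_1\beta\cdot\nabla(K*f)$. By (11),

$$\Big|\int f_1\beta\cdot\nabla(K*f)-\int f\beta\cdot\nabla f\Big|\le2e^2hRD+\frac{e^2D}R.$$

Since $\chi*f=q$,

$$\int f\beta\cdot\nabla f=\int q\,b\cdot\nabla q+\int b\cdot\mathrm{Cov}(f,\nabla f).$$

By (9),

$$\int\mathrm{Var}\,f=\sum_n(1-\hat\chi(n)^2)|\hat f(n)|^2\le\frac2m\|\nabla f\|^2,\qquad\int\mathrm{Var}\,\nabla f\le\|\nabla f\|^2 .$$

As $|b|\le1$, the covariance term is at most $e^2\sqrt{2/m}\,D$ in absolute value. Collecting these estimates gives

$$\Big|\int\beta\cdot\nabla u\,dg-\int q\,b\cdot\nabla q\Big|\le C\delta D.\tag{13}$$

**Step 4: Choice of $m$.** Lemma B, (10), (12) and (13) yield

$$\frac{\|q\|^2}{16B^4}\le\big(\sqrt{2BI}+CB^3\delta\sqrt D\big)\|q\|+C\delta D.$$

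By (9) and $\kappa_n\le1$, we also have $2\mathcal L\le\|q\|^2+2D/m$. Young's inequality and $1/m\le\delta^2$ now give

$$\mathcal L\le CB^9I+C(B^{14}\delta^2+B^4\delta)D.$$

Let $\delta_0=c_1B^{-8}$, with $c_1\le1$ a small absolute constant. The coefficient of $D$ is at most $1/(8B^2)$ whenever $\delta\le\delta_0$. Take $m=\lceil4d/\delta_0^2\rceil\le5d/\delta_0^2$. Then $\sqrt{d/m}\le\delta_0/2$. Moreover, $hR\le\delta_0/2$ if $h\le\delta_0^3/(10d^{3/2})$, which is condition (1). $\square$

*Proof of Proposition 1.* Since $\omega_{n+n'}\le\omega_n\omega_{n'}$, the norm $\|\cdot\|_\omega$ is submultiplicative. We have $\hat V(0)\le\log B$ and $\|V-\hat V(0)\|_\omega\le B$. Expanding the exponential gives $\|1/\nu\|_\omega\le Be^B$.

For $n\ne0$, let $\xi_n=\frac n{|n|}\,e^{-in\cdot x}/\nu$. Using $\nu=\mu-g$, (8) and Lemma A(i),

$$|n|\kappa_n|\hat g(n)|=\Big|\int\xi_n\cdot\nabla u\,d\nu\Big|\le B\sqrt I+Be^B\omega_n\sqrt{2\mathcal LD}.$$

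Square this inequality, divide by $\kappa_n|n|^2$, and sum over $0<|n|\le R$. Since $\omega_n\ge1$, we obtain

$$\sum_{|n|\le R}\kappa_n|\hat g(n)|^2\le2B^2Q(R)I+4B^2e^{2B}Q(R)\mathcal LD.$$

The remaining frequencies contribute at most $D/R^2$ to $2\mathcal L$. $\square$

## B Convergence Analysis

We first compute the effect of one gradient step on the entropy. For $X=(x_1,\dots,x_N)$, let $\mathbf V(X)=\sum_iV(x_i)$.

**Lemma C.** Let $F\in C^2((\mathbb T^d)^N)$ satisfy $\eta\|\nabla^2F\|_{\rm op}\le1/2$, and let $\Phi=\mathrm{id}-\eta\nabla F$. If $\mathrm{KL}(P\,|\,\nu^{\otimes N})<\infty$, then

$$\begin{aligned}&\mathrm{KL}(\Phi_\sharp P\,|\,\nu^{\otimes N})-\mathrm{KL}(P\,|\,\nu^{\otimes N})\\&\qquad\le\mathbb E_P\Big[\eta(\Delta F-\nabla\mathbf V\cdot\nabla F)+\eta^2\|\nabla^2F\|_F^2+\tfrac{\eta^2B}2|\nabla F|^2\Big].\end{aligned}$$

*Proof.* The lift of $\eta\nabla F$ to $\mathbb R^{Nd}$ is a periodic contraction, so $\Phi$ is a $C^1$ diffeomorphism of the torus. By a change of variables, the left side equals

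$$\mathbb E_P\big[-\log\det(\mathrm{Id}-\eta\nabla^2F)+\mathbf V\circ\Phi-\mathbf V\big].$$

Apply $-\log(1-a)\le a+a^2$, valid for $|a|\le1/2$, to the eigenvalues of $\eta\nabla^2F$. Then use Taylor's formula and $\|\nabla^2\mathbf V\|_{\rm op}\le B$. $\square$

*Proof of Lemma 2.* First let $N<\infty$. Let $\mu$ be the empirical measure of $X$, and put $u=u_\mu$ and $F(X)=N\mathcal L(\mu)$. Direct differentiation gives

$$\nabla_iF=\nabla u(x_i),\qquad\nabla^2_{ij}F=\delta_{ij}\nabla^2u(x_i)-\tfrac1N\nabla^2K(x_i-x_j).$$

The matrix with blocks $-\nabla^2K(x_i-x_j)/N$ is positive semidefinite with trace $S$. Its operator and Frobenius norms are therefore at most $S$. Moreover,

$$\|\nabla^2u\|_F\le\sum_n|n|^2\kappa_n|\hat g(n)|\le\min\{2S,\sqrt{SD}\}.\tag{14}$$

It follows that

$$|\nabla F|^2=NI,\qquad\|\nabla^2F\|_{\rm op}\le3S,\qquad\|\nabla^2F\|_F^2\le2NSD+2S^2.$$

Taylor's formula now gives (4). By Lemma 1,

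$$\frac{\Delta F-\nabla\mathbf V\cdot\nabla F}N=\int(\Delta u-\nabla V\cdot\nabla u)\,d\mu+\frac SN\le-\frac D2+B^2\mathcal L+\frac SN.\tag{15}$$

Substituting in Lemma C, and using $2\eta S\le1/8$ and $\eta\le1$, gives (5).

Now let $N=\infty$. Both sides of (4) are weakly continuous functions of $\mu_k$, so (4) extends from empirical measures by density. For (5), apply Lemma C on a single copy of $\mathbb T^d$, with $P=\mu_k$ and $F=u_{\mu_k}$, and use (14) and Lemma 1. $\square$

*Proof of Theorem 2.* Inserting (2) in (5) gives

$$\mathcal H_{j+1}-\mathcal H_j\le-\frac\eta4\,\mathbb ED(\mu_j)+\eta\Big(\alpha B^2+\frac B2\Big)\mathbb EI(\mu_j)+\frac{9\eta S}{8N}.$$

By (4), $\eta\sum_jI(\mu_j)\le2\mathcal L(\mu_0)$. Summing over $j<k$ and using $\mathcal H_k\ge0$, we obtain

$$\frac1k\sum_{j<k}\mathbb ED(\mu_j)\le\frac{4\mathcal H_0+(8\alpha B^2+4B)\,\mathbb E\mathcal L(\mu_0)}{\eta k}+\frac{9S}{2N}.\tag{16}$$

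For $j<k$, we have $D(\mu_j)\ge2\mathcal L(\mu_j)\ge2\mathcal L(\mu_k)$. This proves (6).

For independent uniform particles, $\mathcal H_0\le\log B$. If $N\ge S$, then also $\mathbb E\mathcal L(\mu_0)\le\frac12\|\nu-1\|^2+S/(2N)\le B$. $\square$

*Proof of Theorem 3.* Let $\Omega$ be the set of $X_0$ for which $\liminf_kD(\mu_k)>9S/(2N)$. Suppose that $\Omega$ has positive measure, and let $P_0$ be $\nu^{\otimes N}$ conditioned on $\Omega$. Then $\mathcal H_0<\infty$. By (16) and Fatou's lemma, $\mathbb E\liminf_kD(\mu_k)\le9S/(2N)$, which is a contradiction. Thus $\Omega$ is a null set.

Fix $X_0\notin\Omega$. The inequality $D\ge2\mathcal L$ gives the first claim. By (4), $I(\mu_k)\to0$. Passing to the limit in (3) along a subsequence that attains $\liminf_kD(\mu_k)$, we get

$$\mathcal L_\infty\le\Big(2B^2e^{2B}Q(R)\,\mathcal L_\infty+\frac1{2R^2}\Big)\frac{9S}{2N}.$$

Under the stated condition on $N$, the coefficient of $\mathcal L_\infty$ on the right is at most $1/2$. This gives the second claim. $\square$

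*Proof of Theorem 4.* By (4), every iterate satisfies the assumed bound on the loss. Take $R=3B$ in (3). The coefficient of $D$ is then at most $1/(16B^2)+1/(18B^2)$. Hence (2) holds at every iterate with $\alpha=B^2Q(3B)$, and the proof of Theorem 2 applies. $\square$

*Proof of Theorem 5.* For an example $(z,y)$, let $\varrho(X)=(G*\mu)(z)-y$ be the residual and put $\tilde F=N\varrho^2/2$. Then (7) is a gradient step on $\tilde F$. The mean of $\tilde F$ over the example is $F$ plus a constant, and the mean of $\varrho^2$ is at most $2\mathcal L+\sigma^2$. We have

$$\nabla_{ij}^2\tilde F=\delta_{ij}\,\varrho\,\nabla^2G(x_i-z)+\tfrac1N\nabla G(x_i-z)\nabla G(x_j-z)^\top .$$

Since $|\varrho|\le2A$,

$$|\nabla\tilde F|^2\le NA^2\varrho^2,\qquad\|\nabla^2\tilde F\|_{\rm op}\le3A^2,\qquad\|\nabla^2\tilde F\|_F^2\le2NA^2\varrho^2+2A^4.$$

Note also that $A\ge1$ and $S=\|\nabla G\|^2\le A^2$.

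Let $P_j$ be the law of $X_j$ conditional on the first $j$ examples, and now set $\mathcal H_j=N^{-1}\mathbb E\,\mathrm{KL}(P_j\,|\,\nu^{\otimes N})$. Apply Lemma C with the examples fixed, and then average over them. The first-order term is linear in $\tilde F$, and the new example is independent of $X_j$, so (15) bounds its mean. Write $\mathcal L_j=\mathbb E\mathcal L(\mu_j)$ and $I_j=\mathbb EI(\mu_j)$. Using (2) and $D\ge2\mathcal L$, we obtain

$$\mathcal H_{j+1}-\mathcal H_j\le-\tfrac34\eta\mathcal L_j+\eta\alpha B^2I_j+\frac{\eta A^2+2\eta^2A^4}N+3\eta^2A^2B(2\mathcal L_j+\sigma^2).$$

Taylor's formula for $F$ gives

$$\mathcal L_{j+1}-\mathcal L_j\le-\eta I_j+\tfrac32\eta^2A^4(2\mathcal L_j+\sigma^2).$$

Set $\Psi_j=\mathcal H_j+\alpha B^2\mathcal L_j\ge0$. The terms in $I_j$ cancel. For $\eta\le c/(A^4B^{11})$, we are left with

$$\Psi_{j+1}-\Psi_j\le-\frac\eta2\mathcal L_j+\frac{2\eta A^2}N+C\eta^2A^4B^{11}\sigma^2.$$

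Summing over $j<k$ proves the theorem. $\square$

## C Traps for the Gaussian Kernel

The *2-jet* of a function at a point of $\mathbb T^7$ is the vector of its $36$ partial derivatives of order at most two. For a positive integer $t$, let $\mathcal P_t$ be the space of complex trigonometric polynomials on $\mathbb T^7$ with frequencies $|n|\le1.99t$.

The first lemma is an elementary asymptotic interpolation statement, proved by the standard method of leading monomials. See [1] for general results of this kind.

**Lemma D.** For all large $t$, there are $J=16t^7$ points of $\mathbb T^7$ at which the 2-jets of an element of $\mathcal P_t$ can be prescribed arbitrarily.

*Proof.* The unit ball of $\mathbb R^7$ has volume $16\pi^3/105$, and

$$\frac{16\pi^3}{105}\,(1.99)^7>583>576=36\cdot16 .$$

Hence $\dim\mathcal P_t>36J+2(4t+1)^6$ for large $t$.

We choose the points one at a time. Suppose that fewer than $J$ have been chosen, and let $\mathcal V\subset\mathcal P_t$ be the subspace with zero 2-jets at all of them. Then $\dim\mathcal V>2(4t+1)^6$. It suffices to find a point at which the 2-jet map on $\mathcal V$ is onto.

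Order the frequencies lexicographically. Take a basis of $\mathcal V$ with distinct leading frequencies and leading coefficients one. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most two has at most $2(4t+1)^6$ zeros in $\{-2t,\dots,2t\}^7$. So no such polynomial vanishes at all the leading frequencies. We can therefore select basis elements $\varphi_1,\dots,\varphi_{36}$ whose leading frequencies $n_j$ satisfy $\det(n_j^a)\ne0$, where $a$ runs over the multi-indices of order at most two.

The function $\det(\partial^a\varphi_j(y))$ is a trigonometric polynomial in $y$. The lexicographic order is compatible with addition, so its coefficient at frequency $\sum_jn_j$ is $\det((in_j)^a)\ne0$. Hence the determinant is nonzero at some point. $\square$

We fix such a $t$. The next lemma combines interpolation with a quadrature rule that is nearly exact up to a strictly higher frequency.

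**Lemma E.** There are constants $C,M$ such that, for all small $\varepsilon>0$, some set $Z_\varepsilon\subset\mathbb T^7$ of $J$ points has the following properties.

(i) The uniform measure $\zeta_\varepsilon$ on $Z_\varepsilon$ satisfies $|\hat\zeta_\varepsilon(n)|\le C\varepsilon$ for $0<|n|<2t$.

(ii) Any 2-jets on $Z_\varepsilon$ with entries bounded by one are attained by an element of $\mathcal P_t$ with coefficients at most $C\varepsilon^{-M}$.

*Proof.* The binary simplex code of length seven is a linear code with eight words, and each nonzero word has weight four. The integer vectors that reduce modulo two to a word of this code form a lattice of index $16$ and minimal length $2$. This is a scaled copy of $E_7$ [8].

Let $\Gamma$ be this lattice multiplied by $t$. Its annihilator $\{z_1,\dots,z_J\}\subset\mathbb T^7$ has $J=16t^7$ points. The uniform measure on the annihilator has Fourier transform $\mathbf 1_\Gamma$, which vanishes for $0<|n|<2t$.

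Choose $v_j\in\mathbb R^7$ so that the points $z_j+v_j$ are those of Lemma D, and let $Z_\varepsilon=\{z_j+\varepsilon v_j\}$. Property (i) follows because the Fourier coefficients are Lipschitz in $\varepsilon$.

Some $36J\times36J$ minor of the jet map is nonzero at $\varepsilon=1$. This minor is real analytic in $\varepsilon$, so it vanishes to some finite order $M\ge0$ at zero. Cramer's rule gives (ii). $\square$

*Proof of Theorem 6.* Let $\nu_0\in\mathcal D$ be a trigonometric polynomial, with frequencies $|l|\le L_0$. Such densities are dense in $\mathcal D$. It therefore suffices to find, arbitrarily close to $\nu_0$, a target $\nu$ such that the conclusion holds throughout a neighborhood of $\nu$. Constants may now depend on $d$, $\ell$, $t$ and $\nu_0$. We write $x'$ for the first seven coordinates of $x$ and identify $\mathbb Z^7$ with $\mathbb Z^7\times\{0\}$.

**Step 1: A singular measure.** Let $p>2L_0$ be a large integer and put $\varepsilon=e^{-p}$. Let $\mu_*$ be $\nu_0$ times the uniform probability measure on $\{x:px'\in Z_\varepsilon\}$. Its Fourier series is

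$$\mu_*=\sum_{|l|\le L_0}\ \sum_{n\in\mathbb Z^7}\hat\nu_0(l)\,\hat\zeta_\varepsilon(n)\,e^{i(l+pn)\cdot x},$$

so it is a probability measure. Split the series as $\mu_{\rm lo}+\mu_{\rm hi}$, according to whether $|n|<2t$ or $|n|\ge2t$. By Lemma E(i), $\mu_{\rm lo}\to\nu_0$ in $C^\infty$ as $p\to\infty$. Also $\|\mu_{\rm hi}\|_K\to0$. We have

$$K*\mu_{\rm hi}=\sum_le^{il\cdot x}F_l(px'),\qquad F_l(y)=\hat\nu_0(l)\sum_{|n|\ge2t}\kappa_{l+pn}\,\hat\zeta_\varepsilon(n)\,e^{in\cdot y}.$$

Put $a_p=\exp(-\ell^2(2tp-L_0)^2/2)$. For $|n|\ge2t$, we have $\kappa_{l+pn}\le a_p\,e^{-\ell^2(|n|-2t)^2/2}$. Hence $\|F_l\|_{C^2}\le Ca_p$.

**Step 2: The target.** By Lemma E(ii), there are $W_l\in\mathcal P_t$, with coefficients at most $C\varepsilon^{-M}a_p$, such that at every point of $Z_\varepsilon$:

- $F_l-W_l$ has zero 2-jet for $l\ne0$;
- $F_0-W_0$ has value zero, gradient zero and Hessian $a_p\mathrm{Id}$.

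Define

$$W=\mathrm{Re}\sum_le^{il\cdot x}W_l(px'),\qquad\nu=\mu_{\rm lo}+\sum_{n\ne0}\kappa_n^{-1}\hat W(n)e^{in\cdot x}.$$

The last sum has a bounded number of terms, with frequencies at most $1.99tp+L_0$. For large $p$, its coefficients are at most

$$Ce^{Mp}\exp\Big(-\frac{\ell^2}2\big[(2tp-L_0)^2-(1.99tp+L_0)^2\big]\Big)\le Ce^{-cp^2}.$$

Thus $\nu\to\nu_0$ in $C^\infty$, and $\gamma:=\|\mu_*-\nu\|_K\to0$. Fix $p$ so large that $\nu\in\mathcal D$, that $\nu$ is as close to $\nu_0$ as desired, and that $2\gamma^2<r_0$. Since $\mu_*$ is singular and all $\kappa_n$ are positive, $\gamma>0$.

Up to an additive constant, $K*(\mu_*-\nu)$ equals

$$U(x)=\mathrm{Re}\sum_le^{il\cdot x}(F_l-W_l)(px').$$

Let $Y=\{y\in\mathbb T^7:py\in Z_\varepsilon\}$ and $\lambda=a_pp^2$. For $x'$ near $y\in Y$, and uniformly in the other coordinates,

$$U(x)=\tfrac\lambda2|x'-y|^2+O(|x'-y|^3),\qquad\nabla_{x'}U(x)=\lambda(x'-y)+O(|x'-y|^2).$$

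By (14), $\lambda\le2S$. Choose $r>0$ so small that the tubes $\{|x'-y|\le r\}$, $y\in Y$, are disjoint, and that on each of them

$$U\ge0,\qquad|\nabla_{x'}U-\lambda(x'-y)|\le\lambda r/4.\tag{17}$$

Let $T$ be the union of these tubes.

**Step 3: Trapping.** Let $\delta>0$. Suppose that a probability measure $\mu$ satisfies

$$\mu(T)\ge1-\delta,\qquad\|\mu-\nu\|_K\le\gamma+3\delta.\tag{18}$$

Since $U$ vanishes on the support of $\mu_*$ and is nonnegative on $T$,

$$\|\mu-\mu_*\|_K^2=\|\mu-\nu\|_K^2-\gamma^2-2\int U\,d\mu\le6\gamma\delta+9\delta^2+2\delta\|U\|_\infty .$$

We can therefore fix $\delta\le\gamma/2$ so small that (18) implies

$$\|\mu-\mu_*\|_K+\delta\le\min\Big\{\frac\gamma2,\ \frac{\lambda r}{4\sqrt S}\Big\}.\tag{19}$$

Now run Algorithm 1 with any target $\nu'\in\mathcal D$ such that $\|\nu'-\nu\|_K<\delta$. Start from any $\mu_0$ with

$$\mu_0(T)>1-\delta,\qquad\|\mu_0-\mu_*\|_K<\delta.\tag{20}$$

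We claim that every iterate satisfies (18). By (4),

$$\|\mu_k-\nu'\|_K\le\|\mu_0-\nu'\|_K\le\gamma+2\delta,$$

which gives the second condition for all $k$. We prove the first by induction. Suppose that it holds for $\mu_k$. By (19) and the bound $\|\nabla K*\tau\|_\infty\le\sqrt S\|\tau\|_K$, the field $\nabla K*(\mu_k-\nu')$ differs from $\nabla U$ by at most $\lambda r/4$. By (17) and $\eta\lambda\le1$, a point with $|x'-y|\le r$ is sent to a point with

$$|x'_{\rm new}-y|\le(1-\eta\lambda)r+\eta\lambda r/2\le r.$$

Hence $\mu_{k+1}(T)\ge\mu_k(T)$, and the claim follows.

By (19), $\|\mu_k-\nu'\|_K\ge\gamma/2$ for all $k$. Thus the loss for the target $\nu'$ stays between $c_0=\gamma^2/8$ and $2\gamma^2<r_0$.

Finally, let $\rho$ be the convolution of $\mu_*$ with the heat kernel at a sufficiently small time. Then $\rho\in\mathcal D$ and $\rho$ satisfies (20). By the law of large numbers, the empirical measure of $N$ independent samples from $\rho$ satisfies (20) with probability tending to one. This proves both assertions for every $\nu'$ in a neighborhood of $\nu$. $\square$
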